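# A Short Convergence Proof for a Corrected Adaptive Strategy in the Zero-Sum Game of Two Finite Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Poznyak and Najim for a zero-sum game between two controlled Markov chains with unknown transitions and payoffs is revisited. As stated, it is false: in a game with two states and two actions per player, the iterates fail on every trajectory to converge to the claimed saddle-point. A short self-contained proof of almost sure and mean square convergence, under weaker conditions on the design parameters, is then given in two settings. The first is the original recursion, with three formulas corrected, under two premises used in the original proof. The second is a modified procedure which needs neither premise. It uses the observations of both players, requires joint irreducibility of the chains, and is updated once per round of bounded mean length. For this procedure and any $\nu<2/5$, suitable parameters make the squared error $o(n^{-\nu})$ almost surely.

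**Keywords:** Zero-sum stochastic game; controlled Markov chains; regularization; stochastic approximation.

## 1 Introduction

In many competitive systems each player controls a separate Markov chain, and the players interact only through the payoff. Poznyak and Najim [10] proposed to learn the equilibrium of such a zero-sum game by tracking the saddle-point of a regularized Lagrange function. (A related journal article is [9]; the comments below concern only [10].) Decentralized learning of approximate equilibria for independent chains has since been studied in [4], [11] and [5]. Recent rates for matrix games and discounted games can be found in [6] and [14]. Iterative regularization goes back to [2], and stochastic versions are analysed in [8], [7] and [13].

The aim of this paper is a simpler proof of the main result of [10], its Theorem 5. *That theorem cannot be proved literally*, since Proposition 4 refutes it. What is proved is that both of its conclusions hold, with the same error function and for all the design parameters it allows, in the two settings described in the abstract.

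The proof rests on two observations. First, the unregularized gradient field is a skew-symmetric linear map, so the required convexity inequality takes one line. Second, for small regularization the saddle-point is a bounded rational function of the parameter. It therefore moves a finite total distance, and the conditions of [10] on the speed of this motion can be dropped. One inequality then gives both modes of convergence and the rate. No lemma of [10] or of its references is used. Apart from elementary facts, the tools are the minimax theorem, linear programming duality, and the almost sure convergence of nonnegative supermartingales.

The Lagrange and Lyapunov functions are those of [10], and comparison with a moving regularized solution is the usual method of [2] and [8]. Finite length and bounded variation conditions appear for continuous-time flows in [1] and [3]. The face-by-face argument of Lemma 3 is familiar from parametric programming, and adding a tail sum to obtain a supermartingale is the device of [12]. Rounds that cover the states, with first visits weighted by inverse action probabilities, are used in [4].

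## 2 System Description

Player $k$ $(k=1,2)$ has states $1,\dots,K_k$ and actions $1,\dots,N_k$, with $M_k:=K_kN_k\ge2$. Suppose that at some stage the states are $i,j$ and the actions are $l,r$. Conditionally on these and on the past:

- the second player pays the first an amount $\eta$ with mean $v_{ij}^{lr}$ and $|\eta|\le\sigma$;
- the next states $i',j'$ are independent, with probabilities $\pi^{1,l}_{ii'}$ and $\pi^{2,r}_{jj'}$.

Neither $v$ nor $\pi$ is known. A *stationary strategy* $d^k$ selects action $l$ in state $i$ with probability $d^{k,il}$, independently of the opponent's selection. Each chain is assumed irreducible under each stationary strategy.

**Definition 1** *The chains are **jointly irreducible** if the pair of states is an irreducible Markov chain under every pair of stationary strategies.*

**Remark 2** *This holds if one of the chains is aperiodic under all its stationary strategies. No learning procedure can do without some condition of this kind. Two deterministic cycles of length two, started in phase, never visit the pairs $i\ne j$. Let the payoff be zero except at those pairs, where it either rewards or penalizes the first action of player 1. The two games produce the same observations but have different saddle-points in the sense of Section 3.*

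Below, $\mathbf e_i$ is a coordinate vector, $\mathbf 1$ is a vector of ones, and $C$ denotes nonrandom constants independent of $n$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants for large $n$.

## 3 Problem Setting

Let $S_k$ be the probability simplex in $R^{M_k}$. For $\mathbf c\in S_k$, let $\mathbf m(\mathbf c)$ be the state marginal, $m^i(\mathbf c):=\sum_l c^{il}$. Let $V$ be the matrix with entry $v_{ij}^{lr}$ in row $il$ and column $jr$, and let $A_k$ be the matrix whose column $il$ is $\mathbf e_i-\sum_{i'}\pi_{ii'}^{k,l}\mathbf e_{i'}$.

The stationary state-action distributions of player $k$ form the nonempty polytope
$$Q_k:=\{\mathbf c\in S_k: A_k\mathbf c=0\}.$$
A point $\mathbf c\in Q_k$ corresponds to the strategy $d^{il}(\mathbf c):=c^{il}/m^i(\mathbf c)$, whose denominators are positive by irreducibility. An *equilibrium* means a saddle-point of the average payoff $(\mathbf c^1)^TV\mathbf c^2$ on $Q_1\times Q_2$.

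For $z=(\mathbf c^1,\mathbf c^2,\boldsymbol\lambda^1,\boldsymbol\lambda^2)$ in $Z:=S_1\times S_2\times R^{K_1}\times R^{K_2}$, the regularized Lagrange function is
$$L_\delta(z):=(\mathbf c^1)^TV\mathbf c^2+(\boldsymbol\lambda^1)^TA_1\mathbf c^1-(\boldsymbol\lambda^2)^TA_2\mathbf c^2+\frac\delta2\sum_{k=1}^2(-1)^k\left(\|\mathbf c^k\|^2-\|\boldsymbol\lambda^k\|^2\right).$$
It is concave in the maximizing variables $(\mathbf c^1,\boldsymbol\lambda^2)$ and convex in the others. Its gradient, with the sign reversed in the maximizing variables, is $F_\delta(z)=Bz+\delta z$, where
$$B:=\begin{pmatrix}0&-V&-A_1^T&0\\ V^T&0&0&-A_2^T\\ A_1&0&0&0\\ 0&A_2&0&0\end{pmatrix}=-B^T. \tag{1}$$
Thus $y\in Z$ is a saddle-point of $L_\delta$ if and only if
$$\langle F_\delta(y),z-y\rangle\ge0\quad\text{for all }z\in Z. \tag{2}$$
Since $\langle B(z-y),z-y\rangle=0$, this is the same as
$$\langle F_\delta(z),z-y\rangle\ge\delta\|z-y\|^2\quad\text{for all }z\in Z. \tag{3}$$

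**Lemma 3** *The function $L_0$ has a saddle-point $z^*$ of least norm, and its components $\mathbf c^{1,*},\mathbf c^{2,*}$ form an equilibrium. For $\delta>0$, the function $L_\delta$ has a unique saddle-point $y(\delta)$, and $\|y(\delta)\|\le\|z^*\|$. With $y(0):=z^*$, the map $y$ is Lipschitz on some interval $[0,\delta']$, $\delta'>0$.*

**Proof:** For $\delta=0$, condition (2) says that $A_k\mathbf c^k=0$, that $\mathbf c^1$ maximizes $\langle V\mathbf c^2+A_1^T\boldsymbol\lambda^1,\cdot\rangle$ on $S_1$, and that $\mathbf c^2$ minimizes $\langle V^T\mathbf c^1-A_2^T\boldsymbol\lambda^2,\cdot\rangle$ on $S_2$. By linear programming duality, such multipliers exist exactly when $(\mathbf c^1,\mathbf c^2)$ is an equilibrium. The minimax theorem provides an equilibrium. By (3) the saddle-points form a closed convex set, so $z^*$ exists and is unique.

For $\delta>0$, the solutions of (2) are the fixed points of $z\mapsto z-tF_\delta(z)$ followed by projection onto $Z$. For small $t>0$ this is a contraction, since its squared Lipschitz constant is at most $(1-t\delta)^2+t^2\|B\|^2$. So $y(\delta)$ exists and is unique. Adding (2) for $y(\delta)$, tested at $z^*$, to (2) for $z^*$, tested at $y(\delta)$, gives $\delta\langle y(\delta),z^*-y(\delta)\rangle\ge0$. Hence $\|y(\delta)\|\le\|z^*\|$.

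The affine hull of each face $\Phi$ of $Z$ contains exactly one point $y_\Phi(\delta)$ at which $F_\delta$ is orthogonal to that hull. Indeed, in orthonormal coordinates this is a linear system whose matrix is $\delta I$ plus a skew-symmetric matrix. By Cramer's rule $y_\Phi$ is rational in $\delta$. By (2), $y(\delta)=y_\Phi(\delta)$ for the face containing $y(\delta)$ in its relative interior.

Whether $y_\Phi(\delta)$ lies in $Z$ and solves (2) depends on the signs of finitely many rational functions of $\delta$: the last two blocks of $F_\delta$ must vanish, and then it suffices to test (2) at the vertices of $S_1\times S_2$. These signs are constant for small $\delta>0$. There are finitely many faces, so $y$ coincides with a single $y_\Phi$ for all small $\delta>0$. Being bounded, this rational function has no pole at $0$ and is Lipschitz near $0$. Its value at $0$ solves (2) with $\delta=0$ and has norm at most $\|z^*\|$, so it equals $z^*$. ■

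The *design parameters* are those of [10]. They are nonrandom sequences
$$0<\delta_n\downarrow0,\qquad 0<\lambda_n^+\uparrow\infty,\qquad 0<\varepsilon_n\le 1/\max_kM_k,\qquad \gamma_{k,n}\in(0,1).$$
The upper bound on $\varepsilon_n$ is implicit in [10], where $\varepsilon_n$ bounds the coordinates of a probability vector from below. Put
$$a_{k,n}:=\left(\frac{2(\sigma+2\lambda_n^+)}{\varepsilon_n}+\frac{M_k\delta_n}{M_k-1}\right)^{-1},\qquad b_{k,n}:=a_{k,n}(\sigma+2\lambda_n^+).$$
The step $h_n:=\frac{M_k}{M_k-1}\gamma_{k,n}a_{k,n}$, called $\gamma_n^\lambda$ in [10], is required to be the same for both players. Write
$$\gamma_n:=\max_k\gamma_{k,n},\qquad \alpha_n:=h_n\delta_n,\qquad \Delta_n:=\delta_n-\delta_{n+1}.$$
Since $a_{k,n}\asymp\varepsilon_n/\lambda_n^+$,
$$\gamma_{k,n}\asymp\gamma_n,\qquad h_n\asymp\gamma_n\varepsilon_n/\lambda_n^+,\qquad\alpha_n\to0. \tag{4}$$

The problem is to construct from the observations a sequence $z_n$ for which
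$$W_n:=\|z_n-y(\delta_n)\|^2$$
tends to zero. By Lemma 3 this is equivalent to $z_n\to z^*$. Assuming $\sum\alpha_n=\infty$, Theorem 5 of [10] asserts for its procedure that

1) $W_n\to0$ almost surely if $\sum\mu_n<\infty$;

2) $E\{W_n\}\to0$ if $\mu_n/\alpha_n\to0$.

Up to bounded factors, its sequence $\mu_n$ is
$$\mu_n=\gamma_n^2+\Delta_n^2/\alpha_n+\Delta_n\gamma_n\left(1+(1+\delta_n\lambda_n^+)^2\varepsilon_n/\lambda_n^+\right).$$

## 4 Adaptive Strategy

Let $Z_n$ be the part of $Z$ where all multipliers lie in $[-\lambda_n^+,\lambda_n^+]$, and let $P_n$ be the Euclidean projection onto $Z_n$. Both procedures below start from any $z_1\in Z_1$. The $\sigma$-algebra $\mathsf G_n$ represents the history up to the computation of $z_n$.

**The original recursion.** At stage $n$, let player $k$ be in state $i$, use action $l$ and move to $i'$. Omitting the player's index from the variables and from $a_n,b_n,M$, set
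$$\begin{aligned}
\zeta_n&:=\frac{a_n\left((-1)^k\eta_n-\lambda_n^i+\lambda_n^{i'}+\delta_nc_n^{il}\right)+b_n}{c_n^{il}},\\
\mathbf c_{n+1}&:=\mathbf c_n+\gamma_{k,n}\left(\mathbf e_{il}-\mathbf c_n+\zeta_n\frac{\mathbf 1-M\mathbf e_{il}}{M-1}\right),\\
\boldsymbol\lambda_{n+1}&:=\left[\boldsymbol\lambda_n-h_n\left(\mathbf m(\mathbf c_n)-\mathbf e_{i'}+\delta_n\boldsymbol\lambda_n\right)\right]_{-\lambda_{n+1}^+}^{\lambda_{n+1}^+},
\end{aligned} \tag{5}$$
where the brackets denote coordinatewise truncation.

This is the vector form of the recursion in [10], with three corrections that make it follow the gradient of $L_\delta$. The printed text has $c_n^{ii'}$ for $c_n^{il}$ in $\zeta_n$, the opposite sign of $h_n$ for the second player, and a different normalization for the first player.

The proof in [10] relies on two premises:

**(P1)** given $\mathsf G_n$, the two state-action pairs of stage $n$ are independent, with distributions $\mathbf c_n^1$ and $\mathbf c_n^2$;

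**(P2)** $c_n^{k,il}\ge\varepsilon_n$ for all $n,k,i,l$.

The second is quoted there from earlier work. The first is implicit in the computation of conditional means. It would hold if the states could be redrawn from $\mathbf m(\mathbf c_n^k)$ before each stage, but in the actual game they result from the preceding transition. This gap cannot be filled.

**Proposition 4** *There are a game with jointly irreducible chains and design parameters satisfying all hypotheses of Theorem 5 of [10] for which $W_n\to0$ holds on no trajectory. This is so with or without any of the three corrections.*

**Proof:** Let $K_k=N_k=2$, let all transition probabilities be $1/2$, and let $\eta=(-1)^{l+r}+f_j$, where $j$ is the state of the second player and $\mathbf f=(-1,1)^T$.

The point with all $c^{k,il}=1/4$, $\boldsymbol\lambda^1=0$ and $\boldsymbol\lambda^2=\mathbf f$ satisfies $Bz=0$, so it is a saddle-point of $L_0$. At any saddle-point, $\mathbf c^2$ gives mass $1/2$ to each state. The vector $V^T\mathbf c^1-A_2^T\boldsymbol\lambda^2$ therefore attains its minimum in both states, which forces $\boldsymbol\lambda^2-\mathbf f$ to be a multiple of $\mathbf 1$. Hence the above point has least norm and is $z^*$.

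Take
$$\gamma_{k,n}=\tfrac12n^{-2/3},\quad \delta_n=n^{-1/8},\quad \varepsilon_n=\frac{1}{5(1+n^{1/8}\ln n)},\quad \lambda_n^+=1+\ln n.$$
Then $\alpha_n\asymp n^{-11/12}\ln^{-2}n$ and $\mu_n=O(n^{-4/3}\ln^2n)$, so all the hypotheses hold.

Suppose that $z_n\to z^*$ on some trajectory. Consider only the second player, with states $x_n$ and marginals $\mathbf m_n:=\mathbf m(\mathbf c_n)$. The truncation is eventually inactive. All coordinates of $\mathbf c_n$ tend to $1/4$, so $\zeta_n=O(\varepsilon_n)=o(\delta_n)$. Therefore
$$\begin{aligned}\mathbf m_{n+1}-\mathbf m_n&=\gamma_n\left(\mathbf e_{x_n}-\mathbf m_n+o(\delta_n)\right),\\ \pm(\boldsymbol\lambda_{n+1}-\boldsymbol\lambda_n)&=h_n\left(\mathbf m_n-\mathbf e_{x_{n+1}}+\delta_n\boldsymbol\lambda_n\right),\end{aligned}$$
with a fixed sign depending on the version used. Multiply the first line by $h_n/\gamma_n=4a_n/3$ and add the second:
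$$\tfrac43a_n(\mathbf m_{n+1}-\mathbf m_n)\pm(\boldsymbol\lambda_{n+1}-\boldsymbol\lambda_n)+h_n(\mathbf e_{x_{n+1}}-\mathbf e_{x_n})=\alpha_n(\mathbf f+o(1)).$$
The positive sequences $a_n$ and $h_n$ eventually decrease, so summation by parts shows that the left side has bounded partial sums. The right side does not, because $\sum\alpha_n=\infty$. ■

The proposition refutes assertion 1) as stated. It makes no claim about assertion 2) or about the components $\mathbf c_n^k$ alone.

**The modified procedure.** The divisor $c_n^{il}$ in (5) stands for a state-action probability, whereas a player controls only the probability of the action. The remedy is to wait for each pair of states and to divide by action probabilities only. The index $n$ now counts *rounds* of one uninterrupted play.

**Step 1.** Use the stationary strategies
$$d_n^{k,il}:=\frac{c_n^{k,il}+\varepsilon_n}{\sum_r(c_n^{k,ir}+\varepsilon_n)}\ \ge\ \frac{c_n^{k,il}+\varepsilon_n}{2} \tag{6}$$
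until a stage has been played in every pair of states.

**Step 2.** Start from zero matrices $\hat V,\hat A_1,\hat A_2$. For each pair $(i,j)$ take its first stage in the round, with actions $l,r$, payoff $\eta$ and next states $i',j'$. Add

- $\eta/(d_n^{1,il}d_n^{2,jr})$ to entry $(il,jr)$ of $\hat V$;
- $(\mathbf e_i-\mathbf e_{i'})/(K_2d_n^{1,il})$ to column $il$ of $\hat A_1$;
- $(\mathbf e_j-\mathbf e_{j'})/(K_1d_n^{2,jr})$ to column $jr$ of $\hat A_2$.

**Step 3.** Form $\hat B_n$ from these matrices as in (1), and put
$$z_{n+1}:=P_{n+1}\left(z_n-h_n(\hat B_nz_n+\delta_nz_n)\right).$$

**Step 4.** Begin round $n+1$ from the current states.

The memory and the work per stage are fixed. Unlike (5), the update of one player uses the data of both, which the problem formulation in Section 3 of [10] permits.

**Lemma 5** *Consider either*

*(a) the recursion (5) under (P1) and (P2), or*

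*(b) Steps 1–4 for jointly irreducible chains.*

*Then $z_{n+1}=P_{n+1}(z_n-g_n)$ for random vectors $g_n$ satisfying*
$$E\{g_n\mid\mathsf G_n\}=h_nF_{\delta_n}(z_n),\qquad E\{\|g_n\|^2\mid\mathsf G_n\}\le s_n, \tag{7}$$
*where $s_n=C\gamma_n^2$ in case (a) and $s_n=C\gamma_n^2\varepsilon_n$ in case (b). In case (b) the rounds have bounded mean length, and almost surely the first $n$ rounds take at most $Cn$ stages for all large $n$.*

**Proof:** (a) For each player, take as the two blocks of $g_n$
$$\gamma_{k,n}\left(\mathbf c_n-\mathbf e_{il}+\tfrac{M}{M-1}(\zeta_n\mathbf e_{il}-b_n\mathbf 1)\right)\quad\text{and}\quad h_n\left(\mathbf m(\mathbf c_n)-\mathbf e_{i'}+\delta_n\boldsymbol\lambda_n\right).$$
By (P2), $\mathbf c_{n+1}$ lies in the simplex. It differs from the corresponding block of $z_n-g_n$ by a multiple of $\mathbf 1$, so it is the projection of that block.

By (P1), $\mathbf e_{il}$ has conditional mean $\mathbf c_n$, and $\mathbf m(\mathbf c_n)-\mathbf e_{i'}$ has conditional mean $A_k\mathbf c_n$. The probability $c_n^{il}$ cancels the divisor in $\zeta_n$, so the conditional mean of $\zeta_n\mathbf e_{il}-b_n\mathbf 1$ is $a_n$ times the $\mathbf c^k$-block of $F_{\delta_n}(z_n)$. Finally, (P2) gives $|\zeta_n|\le1$, and so $\|g_n\|\le C\gamma_n$ by (4).

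(b) The probability of playing in all pairs of states within $(K_1K_2)^2$ stages is positive for every initial pair and all stationary strategies. It is continuous in the strategies, hence bounded below by compactness. The length $\ell_n$ of round $n$ thus has a uniform geometric tail, and $E\{e^{\theta\ell_n}\mid\mathsf G_n\}\le2$ for some fixed $\theta>0$. Consequently
$$\Pr\{\ell_1+\dots+\ell_n>n/\theta\}\le(2/e)^n,$$
and the Borel–Cantelli lemma gives the bound on the number of stages.

Put $g_n:=h_n(\hat B_nz_n+\delta_nz_n)$. The first visit to $(i,j)$ is a finite stopping time, at which the actions $l,r$ are drawn with probability $d_n^{1,il}d_n^{2,jr}$. These probabilities cancel the action divisors in Step 2. Each column of $\hat A_1$ collects $K_2$ such terms and each column of $\hat A_2$ collects $K_1$, so $E\{\hat B_n\mid\mathsf G_n\}=B$.

By (6), $c_n^{k,il}/d_n^{k,il}\le2$. The contribution of $(i,j)$ to $\hat B_nz_n$ therefore has norm at most $C\lambda_n^+(1/d_n^{1,il}+1/d_n^{2,jr})$. Each of the two reciprocals has conditional second moment at most $2N_k/\varepsilon_n$, again by (6). Since $\|\delta_nz_n\|\le C\lambda_n^+$, relation (4) gives
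$$E\{\|g_n\|^2\mid\mathsf G_n\}\le C(h_n\lambda_n^+)^2/\varepsilon_n\le C\gamma_n^2\varepsilon_n.\qquad\blacksquare$$

## 5 Convergence Analysis

Since $\gamma_n^2\le\mu_n$, the parameter conditions of the next theorem follow from those of Theorem 5 in [10].

**Theorem 6** *In either case of Lemma 5, let $\sum\alpha_n=\infty$. Then, for any distribution of the initial states,*

*1) if $\sum\gamma_n^2<\infty$, then $W_n\to0$ almost surely and $E\{W_n\}\to0$;*

*2) if $\gamma_n^2/\alpha_n\to0$, then $E\{W_n\}\to0$.*

**Proof:** Write $y_n:=y(\delta_n)$ and $\rho_n:=\alpha_n+\Delta_n$. Take $n$ so large that $\delta_n\le\delta'$, $\lambda_n^+\ge\|z^*\|$ and $\rho_n\le1/2$. Expanding the square and using (7) and (3),
$$E\{\|z_n-g_n-y_n\|^2\mid\mathsf G_n\}\le(1-2\alpha_n)W_n+s_n.$$
By Lemma 3, $y_{n+1}\in Z_{n+1}$ and $\|y_{n+1}-y_n\|\le C\Delta_n$. Projection does not increase the distance to $y_{n+1}$, and $(u+w)^2\le(1+\rho)u^2+(1+\rho^{-1})w^2$. Hence
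$$W_{n+1}\le(1+\rho_n)\|z_n-g_n-y_n\|^2+C\Delta_n^2/\rho_n.$$
Now $(1+\rho_n)(1-2\alpha_n)\le e^{\Delta_n}(1-\alpha_n)$, so $U_n:=e^{\delta_n}W_n$ satisfies
$$E\{U_{n+1}\mid\mathsf G_n\}\le(1-\alpha_n)U_n+C\left(s_n+\Delta_n^2/\rho_n\right). \tag{8}$$

Each $U_n$ is integrable because $Z_n$ is bounded. The last term telescopes: $\Delta_t^2/\rho_t\le\Delta_t$ and $\sum_{t\ge m}\Delta_t=\delta_m$. Take expectations in (8) and iterate from a large index $m$. Since
$$\prod_{t\ge m}(1-\alpha_t)=0,\qquad \sum_{t=m}^n\alpha_t\prod_{q=t+1}^n(1-\alpha_q)\le1,$$
the result is
$$\limsup_{n\to\infty}E\{U_n\}\le C\left(\delta_m+\min\Big\{\sum_{t\ge m}s_t,\ \sup_{t\ge m}\frac{s_t}{\alpha_t}\Big\}\right).$$
As $s_t\le C\gamma_t^2$, the right side tends to zero as $m\to\infty$ under either hypothesis. Thus $E\{W_n\}\to0$.

Under hypothesis 1), inequality (8) also shows that $U_n+C(\delta_n+\sum_{t\ge n}s_t)$ is a nonnegative supermartingale. It converges almost surely and its mean tends to zero, so its limit is zero by Fatou's lemma. ■

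The state marginals of $\mathbf c^{k,*}$ are positive, so the strategies (6) satisfy
$$\|d_n^k-d(\mathbf c^{k,*})\|\le C(\|z_n-z^*\|+\varepsilon_n). \tag{9}$$
When $\varepsilon_n\to0$, the strategies actually played therefore converge to the equilibrium in the same sense as $z_n$.

**Corollary 7** *In either case of Lemma 5, let the design parameters have the form*
$$\gamma_n\asymp n^{-\bar\gamma},\quad \delta_n=\delta_0n^{-\bar\delta},\quad \varepsilon_n=\frac{\varepsilon_0}{1+n^{\bar\varepsilon}\ln n},\quad \lambda_n^+=\lambda_0^+(1+n^{\bar\lambda}\ln n),$$
*with $\bar\gamma,\bar\lambda\ge0$, $0<\bar\delta\le\bar\varepsilon$ and $\kappa:=\bar\gamma+\bar\varepsilon+\bar\lambda+\bar\delta<1$. Then $W_n\to0$ almost surely if $\bar\gamma>1/2$, and $E\{W_n\}\to0$ if $\bar\gamma>\bar\varepsilon+\bar\lambda+\bar\delta$.*

**Proof:** By (4), $\alpha_n\asymp n^{-\kappa}\ln^{-2}n$. Apply Theorem 6. ■

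Corollaries 6 and 8 of [10] also admit $\kappa=1$. In that case $\sum\alpha_n<\infty$, contrary to the hypothesis of Theorem 5 of [10], and it is not covered here.

**Theorem 8** *For the parameters of Corollary 7, put*
$$\nu^*:=\begin{cases}\min\{2\bar\gamma-1,\ 2\bar\delta\}&\text{in case (a)},\\ \min\{2\bar\gamma+\bar\varepsilon-1,\ 2\bar\delta\}&\text{in case (b)}.\end{cases}$$
*If $0<\nu<\nu^*$, then $W_n$ and $\|z_n-z^*\|^2$ are $o(n^{-\nu})$ almost surely.*

**Proof:** Since $n\alpha_n\to\infty$, for large $n$ one has $(n+1)^\nu(1-\alpha_n)\le n^\nu$ and
$$s_n+\Delta_n^2/\rho_n\le s_n+n\Delta_n^2\le Cn^{-1-\nu^*}.$$
By (8), for a suitable $C$ the sequence
$$n^\nu U_n+C\sum_{t\ge n}t^{\nu-1-\nu^*}$$
is a nonnegative supermartingale from some index on. It is therefore almost surely bounded. Applying this with a slightly larger $\nu$ gives $W_n=o(n^{-\nu})$. Finally, $\|y_n-z^*\|^2=O(n^{-2\bar\delta})$ by Lemma 3. ■

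The minimum in Theorem 7 of [10] has a third entry, equal to $1-\kappa+2\bar\delta$. It exceeds $2\bar\delta$, so case (a) gives exactly the exponent stated there, and case (b) gives at least that exponent.

**Corollary 9** *Let the chains be jointly irreducible and let $0<\nu<2/5$. Use Steps 1–4 with*
$$\bar\gamma=\tfrac35,\qquad\bar\lambda=0,\qquad \tfrac\nu2<\bar\varepsilon=\bar\delta<\tfrac15.$$
*Then the squared distance between the strategies used at stage $t$ of the game and the equilibrium strategies $d(\mathbf c^{k,*})$ is $o(t^{-\nu})$ almost surely. In particular, the order $1/3$ announced in [10] is attained.*

**Proof:** Here $\kappa<1$ and $\nu^*=2\bar\delta>\nu$. Theorem 8 and (9) give the bound $o(n^{-\nu})$ in round $n$. By Lemma 5, almost surely every sufficiently late stage $t$ belongs to a round $n\ge t/C$. ■
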